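\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{{\rm E}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\D}{\mathcal D}

\title{\bf Oracle Power for Partial Mean Independence Tests under Arbitrary Covariate Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider testing whether covariates $W$ affect the mean of a response $Y$ given covariates $Z$. When the regression functions can be learned with mean squared error $N^{-a}$, the test of Cai, Guo and Zhong detects signals whose squared norm is of larger order than $N^{-a}$. We assume this learning rate only for $\E(Y|Z)$, uniformly over a function class, and leave the law of $W$ given $Z$ unrestricted. We construct a test that is valid in finite samples and detects every fixed direction at the squared rate $N^{-\min\{1,a/(1-a)\}}$, up to logarithms. This exponent is optimal. Our main theorem covers every family of alternatives. If an oracle who knows $\E(Y|Z)$ can detect the family at level $e^{-r}$, where $r$ is a complexity of the null class, then the family can be detected without the oracle from a constant multiple of the sample size. For null classes with a finite entropy integral, $r$ is bounded. The minimax sample size is then of the same order as if $\E(Y|Z)$ were known.
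\end{abstract}

\section{Introduction}

A basic question in regression is whether a group of covariates can be dropped once the others are in the model. Let $Y$ be a scalar response and $X=(Z^\top,W^\top)^\top\in\mathbb R^p$. Write $h(Z)=\E(Y|Z)$ and $g(X)=\E(Y|X)-h(Z)$. Given $N$ independent copies of $(X,Y)$, the partial mean independence problem is
\begin{equation}\label{H0}
H_0:\ g(X)=0\ \text{ a.s.}\qquad\text{versus}\qquad H_1:\ \|g\|^2:=\E\{g^2(X)\}>0 .
\end{equation}
Some restriction on the null is needed, as otherwise no test has nontrivial power (Shah and Peters, 2020).

Cai, Guo and Zhong (2025) assume that machine learning methods estimate both $h$ and $g$ with mean squared error $O(N^{-a})$, $0<a<1$. They make no further assumption on the covariate law. Their Theorem 2.1 gives a chi-squared null limit and nontrivial power against $g=\delta/\sqrt n$, where $n\asymp N^{1/\gamma}$ and $\gamma>1/a$. Thus $n=o(N^a)$, whereas an oracle who knows $h$ can take $n=N$.

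The tests that reach faster rates use more structure. The Projected Covariance Measure of Lundborg et al.\ (2024) improves on the loss-difference tests of Williamson et al.\ (2023) and Dai et al.\ (2024), and is minimax optimal over suitable H\"older classes. It needs an accurate regression of a learned function of $X$ on $Z$, and its minimax theory assumes a smooth conditional density of $W$ given $Z$. Zhang et al.\ (2025) learn this conditional law with a generative network. Lee and Zhang (2026) use a linear sieve for $h$ with approximation error $o(N^{-1/2})$, and errors independent of $X$.

For a single linear parameter, balancing weights can replace a model for the covariates (Athey et al., 2018; Hirshberg and Wager, 2021); see Gu et al.\ (2026) for a recent development with black-box learners. These results do not settle \eqref{H0}. Near the minimax boundary $g$ may not be estimable at all, and the error in $h$ disturbs both the search for a direction and the test along it.

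In this paper, we bound the cost of not knowing $h$ for every family of alternatives. The bound involves one number $r_N$ attached to the class $\cH$ containing $h$. The results improve on Theorem 2.1 of Cai, Guo and Zhong in three ways.

Firstly, an explicit test has finite-sample level with no condition on any estimator of $g$. It detects $g=\delta/\sqrt n$ for every fixed bounded $\delta$ when $n=o(N/r_N)$. Up to logarithms, the range $n=o(N^a)$ grows to $n=o(N)$ for $a\ge1/2$, and to $n=o(N^{a/(1-a)})$ for $a<1/2$. These exponents cannot be improved.

Secondly, any guarantee that an oracle knowing $h$ attains at level $e^{-r_N}$ can be attained without the oracle. The sample size grows by a constant factor that depends neither on the alternatives nor on $\cH$. This is our main theorem. We know of no earlier result of this kind that allows arbitrary alternatives and arbitrary covariate laws.

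Thirdly, when $r_N$ is bounded, the minimax sample sizes with known and unknown $h$ are of the same order. Minimax rates for the simple null therefore carry over to \eqref{H0}, even if the law of $W$ given $Z$ cannot be learned.

There is a price in assumptions. We require the learning rate for $h$ to hold uniformly over a class and over covariate laws, and Remark \ref{rem:frozen} shows that some such uniformity is unavoidable. We also assume bounded regression functions and bounded conditional second moments. The test in the main theorem comes from a minimax argument and is not explicit. We do not revisit the normal limit of Cai, Guo and Zhong under fixed alternatives.

Section 2 presents the test, the oracle theorem and the lower bound. Section 3 treats special cases, and Section 4 concludes. All proofs are in the Appendix.

\section{Partial Mean Independence Test}

\subsection{Test statistic and its local power}

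Let $\cH$ be a class of functions from a Borel set $\mathcal Z$, which contains the range of $Z$, to $[-1,1]$. For measurability we assume that $\cH$ has a countable subset that is dense for pointwise convergence. Under both hypotheses we impose the following condition, with a known $\sigma\ge2$.
\begin{itemize}
\item[(C0)] $h\in\cH$, $|g|\le1$ and $\E(Y^2|X)\le\sigma^2$.
\end{itemize}
The numerical bounds only fix the scale of $Y$. The errors may be heteroscedastic and heavy-tailed. The next condition is a uniform version of the first half of Condition (C1) in Cai, Guo and Zhong (2025).
\begin{itemize}
\item[(C1)] There are $a\in(0,1)$, $c>0$ and estimators $\hat h_n$ such that $\E\{\hat h_n(Z)-h(Z)\}^2\le cn^{-a}$ for every $n\ge1$, every $h\in\cH$ and every law of $Z$. Here $\hat h_n$ uses $n$ observations from the model $Y=h(Z)+N(0,1)$.
\end{itemize}
Gaussian noise serves only to measure the size of $\cH$ and is not assumed for our data. Guarantees of this form are available for deep networks over hierarchical composition models on a cube (Kohler and Langer, 2021, Theorem 1), which are a leading example for Cai, Guo and Zhong.

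Our theorems use (C1) only through the following regret bound, in which $r=r_N\ge4$.
\begin{itemize}
\item[(C2)] There is a measurable forecasting rule $u_i=u_i(z_1,\dots,z_N;v_1,\dots,v_{i-1})\in[-3,3]$ such that, for all $z_i\in\mathcal Z$, all real $v_i$ and all $h\in\cH\cup(-\cH)$,
\begin{equation}\label{regret}
\sum_{i=1}^N v_i\{h(z_i)-u_i\}\le r+\sum_{i=1}^N v_i^2 .
\end{equation}
\end{itemize}
Setting some $v_i$ to zero gives the same bound for any subset of the indices. Let $H_N(t)$ be the largest, over $z_1,\dots,z_N$, of the log covering numbers of $\{(h(z_i))_{i\le N}:h\in\cH\}$ in the maximum norm at radius $t$. We take centres in $(\mathbb Q\cap[-1,1])^N$, so that covers can be chosen measurably.

\begin{proposition}\label{prop}
\begin{itemize}
\item[(i)] For every integer $J\ge1$, (C2) holds with
\[
r_N=4+N4^{-J}+18\Big\{\sum_{j=1}^J2^{-j}\sqrt{1+H_N(2^{-j})}\Big\}^2 .
\]
In particular, if $H_N(t)\le Ct^{-\rho}$ for all $N$ and $t\le1$, then one can take $r_N=O(1)$ for $\rho<2$ and $r_N=O(N^{1-2/\rho})$ for $\rho>2$.
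\item[(ii)] Under (C1), Condition (C2) holds with
\[
r_N/N=O\big\{(\log N)^4\,N^{-\min\{1,\,a/(1-a)\}}\big\}.
\]
\end{itemize}
\end{proposition}

Part (i) uses the chaining of exponentially weighted forecasters, due to Cesa-Bianchi and Lugosi (1999); see also Gaillard and Gerchinovitz (2015). It shows that $r_N$ is bounded whenever the uniform-norm entropy integral of $\cH$ is finite. This includes H\"older balls whose smoothness exceeds half the dimension, and Lipschitz compositions of such functions. Efficient rules exist in some cases. Exponential weights gives $r_N=O(\log L)$ for the $\ell_1$ ball over $L$ features bounded by one. Projected gradient descent (Zinkevich, 2003) gives $r_N=4$ for the unit ball of a reproducing kernel bounded by one.

We now define the statistic. Split the sample into $\D_1$ and $\D_2$, and index $\D_2$ by $i=1,\dots,n_2$, where $n_2=\lceil N/2\rceil$. Let $f$ be a square-integrable function of $X$, either fixed or learned from $\D_1$ by any method. Put $\lambda=\sqrt{r/n_2}$ and compute, for $i=1,\dots,n_2$ in turn,
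\[
\bar f_i=\frac{u_i}{4\lambda},\qquad e_i=f(X_i)-\bar f_i ,
\]
where $u_i$ is the forecast in (C2) for the points $Z_1,\dots,Z_{n_2}$ and the inputs $\lambda e_1,\dots,\lambda e_{i-1}$. Define
\[
T(f)=\frac1{\sqrt{n_2}}\sum_{i=1}^{n_2}e_iY_i,\qquad b(f)=1+\frac2{n_2}\sum_{i=1}^{n_2}f^2(X_i).
\]
The level-$\alpha$ test along $f$ rejects when
\begin{equation}\label{test}
|T(f)|>b(f)\sqrt r+\sigma\sqrt{b(f)/\alpha}.
\end{equation}
For an omnibus test, let $f_1,f_2,\dots$ list the indicators of rectangles in $\mathbb R^p$ with rational corners, and let $f_0$ be any learned direction. Reject if, for some $0\le j\le N$, the test along $f_j$ rejects at level $2^{-j-1}\alpha$.

\begin{remark}
The forecast $\bar f_i$ need not estimate $\E\{f(X)|Z=Z_i\}$. It only makes the residuals $e_i$ nearly orthogonal to $\cH$, as in defensive forecasting (Vovk et al., 2005). Because $\bar f_i$ is chosen before $W_i$ is seen, it is uncorrelated with $g(X_i)$. The adjustment therefore removes no signal on average, however weakly $f$ is correlated with $g$.
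\end{remark}

\begin{theorem}\label{thm1}
Suppose (C0) and (C2) hold.
\begin{itemize}
\item[(i)] Under $H_0$, the test \eqref{test} and the omnibus test reject with probability at most $\alpha$, for every $N$ and every covariate law.
\item[(ii)] Under either hypothesis, conditionally on $\D_1$,
\[
\E\big|T(f)-\sqrt{n_2}\,\E\{f(X)g(X)\}\big|\le(\sqrt r+\sigma+2)(1+2\|f\|^2).
\]
\item[(iii)] Fix a covariate law and a bounded $\delta$ with $\E\{\delta(X)|Z\}=0$ and $\|\delta\|>0$. If $g=\delta/\sqrt n$ and $n=o(N/r_N)$, then the power of the omnibus test tends to one, uniformly over $h\in\cH$.
\end{itemize}
\end{theorem}

Since $\min\{1,a/(1-a)\}>a$, part (iii) gives a polynomial improvement of the local rate for every $a\in(0,1)$. Up to logarithms, the detectable $\|g\|^2$ falls from $N^{-1/2}$ to $N^{-1}$ when $a=1/2$, and from $N^{-1/3}$ to $N^{-1/2}$ when $a=1/3$. By part (ii), a learned direction with $\|f\|=O_p(1)$ need not be consistent. It suffices that $N[\E\{f(X)g(X)\}]^2/r_N\to\infty$ in probability.

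A chi-squared calibration is also available. Let $\zeta$ be an independent standard normal variable, let $f$ be fixed, and let $n=o(N/r_N)$. By part (ii), $\{\zeta+\sqrt{n/n_2}\,T(f)\}^2$ converges to $\chi^2(1)$ under $H_0$. Under $g=\delta/\sqrt n$ its limit is noncentral, with noncentrality $[\E\{f(X)\delta(X)\}]^2$.

\subsection{Oracle power against arbitrary alternatives}

Theorem \ref{thm1} leaves open whether a good direction can be found when $h$ is unknown. We now answer this for all alternatives at once.

Let $\cA$ be any family of pairs $(P_X,g)$ such that $|g|\le1$ and $\E\{g(X)|Z\}=0$ under $P_X$. Fix $\sigma$-finite measures $\mu_X$ on $\mathbb R^p$ and $\mu_Y$ on $\mathbb R$. They are arbitrary, except that $\mu_X$ dominates the covariate laws in $\cA$ and $\mu_Y$ has atoms at $\pm2$. Among the laws of $(X,Y)$ that satisfy (C0) and have a density with respect to $\mu_X\otimes\mu_Y$, let
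\[
\cP_0(\cH)=\{\text{laws with }g=0\},\qquad \cP_1(\cH,\cA)=\{\text{laws with }(P_X,g)\in\cA\}.
\]
The risk of a test $\phi$ is
\[
\sup_{P\in\cP_0(\cH)}\E_P\phi+\sup_{P\in\cP_1(\cH,\cA)}\E_P(1-\phi).
\]

An \emph{oracle test} uses independent copies of $(X,S)$, where $S\in\{-2,2\}$ and $\E(S|X)=g(X)$. Its size is its largest rejection probability when $g=0$, over all covariate laws dominated by $\mu_X$. Its power is its smallest rejection probability over $\cA$. The oracle thus faces no nuisance function and only binary responses.

\begin{theorem}\label{thm2}
For every $\varepsilon\in(0,1)$ there is a constant $C$, depending only on $\varepsilon$ and $\sigma$, with the following property. Suppose (C2) holds at sample size $N$. Suppose also that some oracle test with $n\le N/C$ observations has size at most $e^{-r_N}$ and power at least $3/4$. Then there is a test of $\cP_0(\cH)$ against $\cP_1(\cH,\cA)$, based on $N$ observations, with risk at most $\varepsilon$.
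\end{theorem}

Theorem \ref{thm2} places no condition on the oracle test, on the complexity of $\cA$, or on the dependence between $W$ and $Z$. The covariate law may depend on $g$ and $h$ in any way, and $g$ need not be estimable.

The proof compares mixtures of null laws with mixtures of alternatives. Whatever data have already been seen, one more real observation separates two such mixtures at least a constant fraction as well as one more oracle observation. The error in this comparison measures how much $W_i$ reveals about $h(Z_i)$, and (C2) bounds the sum of these errors. We then replace the observations one at a time, as in Lindeberg's method.

\subsection{Optimality}

The dependence on $r_N$ in both theorems cannot be reduced in general.

\begin{theorem}\label{thm3}
Let $0<a<1/2$ and $\rho=2/a-2$. There is a class $\cH$ on $[0,1]$ that satisfies (C1) with exponent $a$ and (C2) with $r_N\asymp N^{1-2/\rho}$, and has the following property. Let $Z$ be uniform, let $W$ be an independent random sign, and let $Y\in\{-2,2\}$ have conditional mean $\theta W$, where
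\[
\theta^2\le(2N)^{-a/(1-a)} .
\]
Take $\mu_X$ to be Lebesgue measure times counting measure on $\{-1,1\}$. Then every test of level $\alpha$ on $\cP_0(\cH)$ has power at most $\alpha+o(1)$ against this alternative.
\end{theorem}

Here $N^{-a/(1-a)}\asymp r_N/N$, so the rate in Theorem \ref{thm1}(iii) is exact for this class, and $a=1/2$ is the threshold for the parametric exponent. At the largest permitted $\theta$, an oracle with $n$ observations attains size $\exp(-c'n\theta^2)$ for some $c'>0$, once $n\theta^2$ is large. It therefore attains any size $e^{-o(r_N)}$ with $n=o(N)$. Hence the level $e^{-r_N}$ in Theorem \ref{thm2} cannot be relaxed to $e^{-o(r_N)}$.

\begin{remark}\label{rem:frozen}
The indistinguishability in the proof of Theorem \ref{thm3} holds for every $\theta\le1$. If $\theta^2\le cN^{-a}$, the fits $\hat h=\hat g=0$ have mean squared error at most $cN^{-a}$ at all laws used there. So a test that is valid whenever two given fits are this accurate cannot beat $N^{-a}$. Any improvement must use more than that, as (C1) does.
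\end{remark}

\section{Special Cases}

Let $N^*(\cH,\cA)$ be the smallest sample size at which some test has risk at most $1/4$. Then $N^*(\{0\},\cA)$ is the sample size needed when $h$ is known.

\begin{corollary}\label{cor1}
Suppose $0\in\cH$ and (C2) holds with the same $r$ for all $N$. For every family $\cA$,
\[
N^*(\{0\},\cA)\le N^*(\cH,\cA)\le Cr\,N^*(\{0\},\cA),
\]
where $C$ depends only on $\sigma$.
\end{corollary}

Next we return to the second half of the condition of Cai, Guo and Zhong, the learning rate for $g$. We need it only in the oracle model, and its exponent may differ from $a$.

\begin{corollary}\label{cor2}
Suppose (C2) holds. Suppose that for each $n$ an estimator based on $n$ copies of $(X,S)$ satisfies $\E\|\hat g-g\|^2\le c\,n^{-a_1}$ uniformly over $\cA$. For each $\varepsilon>0$ there is a $C$ such that, for large $N$, risk $\varepsilon$ is attainable whenever all members of $\cA$ satisfy
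\[
\|g\|^2\ge C\,(N^{-a_1}+r_N/N).
\]
\end{corollary}

Under (C1), the exponent $\min\{a_1,a\}$ thus becomes $\min\{a_1,a/(1-a),1\}$, up to logarithms. The last corollary concerns signals that are too small to be estimated.

\begin{corollary}\label{cor3}
Suppose $r_N=O(1)$ and $\mu_X$ is Lebesgue measure on $[0,1]^p$. Suppose that on $\cA$ the density of $X$ lies in $[1/c,c]$ and $g$ lies in a fixed H\"older ball of smoothness $\beta>0$. For each $\varepsilon>0$ there is a $C$ such that, for large $N$, risk $\varepsilon$ is attainable whenever all members of $\cA$ satisfy $\|g\|^2\ge CN^{-4\beta/(4\beta+p)}$.
\end{corollary}

This is the classical minimax testing rate (Guerre and Lavergne, 2002), which Lundborg et al.\ (2024) obtain for \eqref{H0} when $h$ and the conditional density of $W$ are H\"older smooth. Here the density may be arbitrarily rough, and $h$ may come from any class with bounded $r_N$, such as a composition model.

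\section{Conclusion}

We have shown that an unknown regression on $Z$ costs no more than running an oracle test at level $e^{-r_N}$, whatever the alternatives and the covariate law. This improves the local rate of Cai, Guo and Zhong for every learning exponent, and the new exponent is optimal. Two questions remain. One is to construct the test of Theorem \ref{thm2} efficiently from a given oracle test. The other is to determine when the constant factor in the sample size can be reduced to $1+o(1)$.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop}}

(i) Cover the restriction of $\cH\cup(-\cH)$ to $z_1,\dots,z_N$ at radius $2^{-j}$ by a set $\mathcal C_j$, with $\mathcal C_0=\{0\}$ and $\log|\mathcal C_j|\le L_j:=1+H_N(2^{-j})$. Put $b_j=3\cdot2^{-j}$. Let $\mathcal E_j$ consist of the differences between elements of $\mathcal C_j$ and $\mathcal C_{j-1}$ whose maximum norm is at most $b_j$. Then $\log|\mathcal E_j|\le2L_j$. Each $(h(z_i))_i$ lies within $2^{-J}$ of a sum $\sum_{j\le J}x^{(j)}$ with $x^{(j)}\in\mathcal E_j$.

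Let $u_{ij}$ be the average of $x_i$ over $x\in\mathcal E_j$, with weights proportional to $\exp(\eta_j\sum_{t<i}v_tx_t)$. By Hoeffding's lemma, the logarithm of the total weight increases at step $i$ by at most $\eta_jv_iu_{ij}+\eta_j^2b_j^2v_i^2/2$. Hence, for every $x\in\mathcal E_j$,
\[
\sum_iv_i(x_i-u_{ij})\le\frac{2L_j}{\eta_j}+\frac{\eta_jb_j^2}2\sum_iv_i^2 .
\]
Take $I=\sum_{j\le J}b_j\sqrt{L_j}$, $\eta_j=\sqrt{L_j}/(b_jI)$ and $u_i=\sum_{j\le J}u_{ij}$, so that $|u_i|\le3$. The bounds add up to $2I^2+\frac12\sum v_i^2$. The remainder contributes at most $2^{-J}\sum|v_i|\le\frac12N4^{-J}+\frac12\sum v_i^2$. This proves \eqref{regret}. For the two particular cases, take $2^J\asymp N^{1/\max\{\rho,2\}}$.

(ii) Put $\rho=2/a-2>0$. We first bound $L^2$ entropy by the usual Fano argument (Yang and Barron, 1999). Fix a law $Q$ of $Z$ and $t\le1$. Suppose $M$ members of $\cH$ lie in an $L^2(Q)$ ball of radius $t$ and are more than $t/2$ apart. Take $n=\lceil(32c/t^2)^{1/a}\rceil$. By (C1) and Markov's inequality, the member nearest to $\hat h_n$ is the true one with probability at least $1/2$. The Kullback--Leibler divergences between the $n$-sample laws are at most $2nt^2$. Fano's inequality gives
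\[
\log M\le4nt^2+2\log2\le Ct^{-\rho}.
\]
Starting from the unit ball and halving the radius repeatedly, we find that the $L^2(Q)$ entropy of $\cH$ at radius $t$ is at most $Ct^{-\rho}$, uniformly in $Q$.

Let $d(t)$ be the fat-shattering dimension of $\cH$ at margin $t$. Suppose $d$ points are shattered at this margin, and let $Q$ be uniform on them. The Gilbert--Varshamov bound gives at least $e^{d/8}$ sign patterns at mutual Hamming distance at least $d/4$. The corresponding functions are at least $t$ apart in $L^2(Q)$. Hence $d(t)\le Ct^{-\rho}$.

The covering theorem of Alon et al.\ (1997), in the form of Anthony and Bartlett (1999, Theorem 12.8), gives $H_N(t)\le C\{1+d(t/8)\}\log^2(2N/t)$ for an absolute constant $C$. Apply (i) with $2^J\asymp N^{1/\max\{\rho,2\}}$. This yields $r_N\le C(\log N)^4\max\{1,N^{1-2/\rho}\}$, and $2/\rho=a/(1-a)$. \qed

\subsection{Proof of Theorem \ref{thm1}}

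Condition on $\D_1$ and write $b=b(f)$. Apply \eqref{regret} with $v_i=\lambda e_i$ and divide by $\lambda$. Since $u_i=4\lambda\bar f_i$ and $2e_i\bar f_i=f^2(X_i)-e_i^2-\bar f_i^2$, we get, for all $h\in\cH$,
\[
\Big|\sum_ie_ih(Z_i)\Big|+\lambda\sum_ie_i^2+2\lambda\sum_i\bar f_i^2\le\frac r\lambda+2\lambda\sum_if^2(X_i)=b\sqrt{rn_2}.
\]
Thus, on every sample,
\begin{equation}\label{balance}
\Big|\sum_ie_ih(Z_i)\Big|\le b\sqrt{rn_2},\qquad\sum_ie_i^2+2\sum_i\bar f_i^2\le bn_2 .
\end{equation}
With $\xi_i=Y_i-\E(Y_i|X_i)$,
\[
\sqrt{n_2}\,T(f)=\sum_ie_ih(Z_i)+\sum_ie_i\xi_i+\sum_if(X_i)g(X_i)-\sum_i\bar f_ig(X_i).
\]
The $e_i$ depend only on the covariates. Given the covariates, the second sum has mean zero and variance at most $\sigma^2bn_2$. Under $H_0$ the last two sums vanish, so Chebyshev's inequality and a union bound prove (i).

The third sum has variance at most $n_2\|f\|^2$. The forecast $\bar f_i$ is a function of $Z_1,\dots,Z_{n_2}$ and $W_1,\dots,W_{i-1}$, and $g(X_i)$ has mean zero given these variables. So the fourth sum is a martingale, with second moment at most $\E\sum\bar f_i^2\le n_2\E b/2$. Since $\E b=1+2\|f\|^2\ge1$, these bounds prove (ii).

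For (iii), rational rectangles determine finite signed measures, so $\E\{f_j(X)\delta(X)\}\ne0$ for some fixed $j$. By (ii), $|T(f_j)|/\sqrt{r_N}\to\infty$ in probability, uniformly in $h$. Its critical value is $O(\sqrt{r_N})$ because $b(f_j)\le3$. \qed

\subsection{Proof of Theorem \ref{thm2}}

We use Kraft's theorem (Kraft, 1955): for two dominated families of laws, the minimax sum of the two error probabilities equals the supremum of $\int\min(dQ_0,dQ_1)$ over finite mixtures $Q_0$ and $Q_1$ of the respective families. So fix finitely supported priors on $\cP_0(\cH)$ and $\cP_1(\cH,\cA)$. It suffices to bound this overlap for the $N$-sample mixtures.

Let $\vartheta$ denote the law drawn from the prior, and $h,g$ its regression functions. Attach to each observation an oracle response $S_i\in\{-2,2\}$ with mean $g(X_i)$, independently given $\vartheta$ and the sample. For $k=0,1$, let $Q_k$ be the joint law of $\vartheta$ and these data, and $\E_k$ its expectation.

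For $j+l\le N$, let $\cF_{j,l}$ be generated by $Z_1,\dots,Z_N$, the \emph{oracle observations} $(W_i,S_i)$, $i\le j$, and the \emph{real observations} $(W_i,Y_i)$, $j<i\le j+l$. Let $q_0,q_1$ be the densities of $Q_0,Q_1$ on $\cF_{j,l}$ with respect to a common measure. Put
\[
s=1/r\le1/4,\qquad A(j,l)=\int q_1^{1-s}q_0^s .
\]
The overlap is at most $A(0,N)$. By H\"older's inequality, this affinity cannot increase when more data are revealed.

For $j+l<N$, consider the next index $i=j+l+1$ and define
\[
\hat h_k=\E_k\{h(Z_i)|\cF_{j,l},W_i\},\quad \bar h_k=\E_k\{h(Z_i)|\cF_{j,l}\},\quad \Delta_k(j,l)=\E_k\{(\hat h_k-\bar h_k)^2|\cF_{j,l}\}.
\]
We choose versions with $\Delta_k\in[0,1]$, and set
\[
R(j,l)=s\int q_1^{1-s}q_0^s\,\{\Delta_0(j,l)+\Delta_1(j,l)\}.
\]

\begin{lemma}\label{lem1}
If $0<\pi\le1/(15\sigma^2)$ and $j+l<N$, then
\[
A(j,l+1)\le(1-\pi)A(j,l)+\pi A(j+1,l)+3\pi R(j,l).
\]
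\end{lemma}

\begin{proof}
Condition on $\cF_{j,l}$, at a point where $q_0q_1>0$. Let $p_k$ be the conditional density of $W_i$ under $Q_k$. Let $D_W$, $D_S$ and $D_Y$ be one minus the affinity of order $s$ between the two conditional laws of $W_i$, of $(W_i,S_i)$ and of $(W_i,Y_i)$, respectively. Then $D_W\le D_Y$. By exchangeability,
\begin{equation}\label{decr}
A(j,l)-A(j+1,l)=\int q_1^{1-s}q_0^sD_S,\qquad A(j,l)-A(j,l+1)=\int q_1^{1-s}q_0^sD_Y .
\end{equation}
Put $\hat g=\E_1\{g(X_i)|\cF_{j,l},W_i\}$. Given $\vartheta$ and $\cF_{j,l}$, the variable $g(X_i)$ has mean zero. Therefore
\begin{equation}\label{orth}
\int p_1\hat g=0 .
\end{equation}

\emph{The oracle observation.} Given $W_i$, the sign $S_i/2$ has mean $0$ under $Q_0$ and mean $\hat g/2$ under $Q_1$. The Kullback--Leibler divergence of the second law from the first is at most $\hat g^2/4$. By Jensen's inequality their affinity is at least $1-s\hat g^2/4$. Thus
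\begin{equation}\label{DS}
D_S\le D_W+\frac s4\int(p_0\vee p_1)\hat g^2 .
\end{equation}

\emph{The real observation.} Let $\mathsf H^2$ be the integrated squared difference of the root conditional densities of $(W_i,Y_i)$. Let $\mathsf H^2(w)$ be the same quantity for $Y_i$ given $W_i=w$. Then
\begin{equation}\label{hell}
\mathsf H^2=\int(\sqrt{p_1}-\sqrt{p_0})^2+\int\sqrt{p_0p_1}\,\mathsf H^2(w).
\end{equation}
H\"older's inequality gives $1-D_Y\le(1-\mathsf H^2/2)^{2s}\le1-s\mathsf H^2$, so $s\mathsf H^2\le D_Y$. Given $W_i=w$, the means of $Y_i$ are $\hat h_0$ and $\hat h_1+\hat g$, and both second moments are at most $\sigma^2$. By Cauchy--Schwarz,
\begin{equation}\label{means}
(\hat g+\hat h_1-\hat h_0)^2\le4\sigma^2\mathsf H^2(w).
\end{equation}

\emph{Comparison.} We use $p_0\vee p_1\le2(p_0\wedge p_1)+2(\sqrt{p_1}-\sqrt{p_0})^2$. The numbers $\bar h_0,\bar h_1$ do not depend on $w$, and $|\hat g+\bar h_1-\bar h_0|\le3$. So \eqref{orth}, \eqref{hell} and \eqref{means} give
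\begin{align*}
\int p_1\hat g^2&\le\int p_1(\hat g+\bar h_1-\bar h_0)^2
\le2\int(p_0\wedge p_1)(\hat g+\bar h_1-\bar h_0)^2+18\mathsf H^2\\
&\le6(4\sigma^2\mathsf H^2+\Delta_0+\Delta_1)+18\mathsf H^2 .
\end{align*}
In the last step we wrote $\hat g+\bar h_1-\bar h_0=(\hat g+\hat h_1-\hat h_0)-(\hat h_1-\bar h_1)+(\hat h_0-\bar h_0)$. Also $\int(p_0\vee p_1)\hat g^2\le2\int p_1\hat g^2+2\mathsf H^2$. Substituting in \eqref{DS} and using $\sigma\ge2$,
\[
D_S\le(12\sigma^2+10.5)D_Y+3s(\Delta_0+\Delta_1)\le15\sigma^2D_Y+3s(\Delta_0+\Delta_1).
\]
Multiply by $\pi q_1^{1-s}q_0^s$, integrate, and apply \eqref{decr}.
\end{proof}

The next lemma turns the regret bound into probability bounds, in the spirit of Rakhlin and Sridharan (2017).

\begin{lemma}\label{lem2}
Fix $j<N$ and let $G_k=\sum_{l<N-j}\Delta_k(j,l)$. Then
\[
\E_1G_1^2\le32r^2,\qquad Q_0(G_0>16r+132\sigma^2x)\le3e^{-x}\quad(x>0).
\]
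\end{lemma}

\begin{proof}
Work under $Q_k$. For $i=j+l+1$ write $\mathcal G_i=\cF_{j,l}$. Write $\hat h_i,\bar h_i,\Delta_i$ for the quantities defined above, and put $d_i=\hat h_i-\bar h_i$. Then $|d_i|\le2$, $\E_k(d_i|\mathcal G_i)=0$ and $\E_k(d_i^2|\mathcal G_i)=\Delta_i$.

\emph{The first bound.} Take $k=1$ and fix $i_0>j$. Run the rule in (C2) with inputs $d_i/2$ for $i\ge i_0$ and zero before. Its forecasts $u_i$ are $\mathcal G_i$-measurable, and
\[
\sum_{i\ge i_0}d_i\{h(Z_i)-u_i\}\le2r+\frac12\sum_{i\ge i_0}d_i^2 .
\]
We have $\E_1\{d_ih(Z_i)|\mathcal G_i\}=\E_1(d_i\hat h_i|\mathcal G_i)=\Delta_i$ and $\E_1(d_iu_i|\mathcal G_i)=0$. Hence $\E_1(\sum_{i\ge i_0}\Delta_i|\mathcal G_{i_0})\le4r$. Since $G_1^2\le2\sum_{i_0}\Delta_{i_0}\sum_{i\ge i_0}\Delta_i$, we get $\E_1G_1^2\le8r\,\E_1G_1\le32r^2$.

\emph{The second bound.} Take $k=0$, and let sums run over $i>j$. Running the rule with inputs $d_i/4$ gives
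\begin{equation}\label{b1}
\sum d_i\{h(Z_i)-u_i\}\le4r+\frac14\sum d_i^2 .
\end{equation}
Next we use the exponential device of Catoni (2012). Put $\eta=1/(4\sigma^2)$, $y_i=\eta d_iY_i$ and
\begin{align*}
M_+&=\prod(1+y_i+y_i^2/2)\exp\{-\eta d_ih(Z_i)-\eta^2\sigma^2d_i^2/2\},\\
M_-&=\prod(1-y_i+y_i^2/2)\exp\{\eta d_i\hat h_i-\eta^2\sigma^2d_i^2/2\}.
\end{align*}
Given $(\vartheta,\mathcal G_i,W_i)$, the response $Y_i$ has mean $h(Z_i)$. Given only $(\mathcal G_i,W_i)$, it has mean $\hat h_i$. In both cases its second moment is at most $\sigma^2$. So $M_+$ and $M_-$ are terminal values of positive supermartingales, in the filtrations with and without $\vartheta$, and each has mean at most one. Moreover $(1+y+y^2/2)(1-y+y^2/2)=1+y^4/4\ge1$. With probability at least $1-2e^{-x}$ we have $M_+M_-\le e^{2x}$, and then
\begin{equation}\label{b2}
\sum d_i\{\hat h_i-h(Z_i)\}\le\frac14\sum d_i^2+8\sigma^2x .
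\end{equation}
Let $\omega_i=d_i^2/2-d_i(u_i-\bar h_i)$. Since
\[
d_i=\{\hat h_i-h(Z_i)\}+\{h(Z_i)-u_i\}+(u_i-\bar h_i),
\]
adding \eqref{b1} and \eqref{b2} gives $\sum\omega_i\le4r+8\sigma^2x$.

Finally, $|\omega_i|\le5|d_i|\le10$, $\E_0(\omega_i|\mathcal G_i)=\Delta_i/2$ and $\E_0(\omega_i^2|\mathcal G_i)\le25\Delta_i$. From $e^{-t}\le1-t+t^2$ for $|t|\le1$ we obtain $\E_0(e^{-\omega_i/100}|\mathcal G_i)\le e^{-\Delta_i/400}$. So $G_0\le4\sum\omega_i+400x$ with probability at least $1-e^{-x}$. As $32\sigma^2+400\le132\sigma^2$, the claim follows.
\end{proof}

\begin{lemma}\label{lem3}
There is an absolute constant $C_0$ such that $\sum_{l<N-j}R(j,l)\le C_0\sigma^2$ for all $j<N$.
\end{lemma}

\begin{proof}
Fix $j$ and $k$, and write $\Delta_l=\Delta_k(j,l)$. For integers $t\ge0$, let $I_{l,t}$ be the indicator of $t\le\sum_{l'<l}\Delta_{l'}<t+1$. It is $\cF_{j,l}$-measurable, and $\sum_l\Delta_lI_{l,t}\le2\cdot\mathbf 1\{G_k\ge t\}$. H\"older's inequality, applied to the sum over $l$ and the integral together, gives
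\begin{align*}
\sum_l\int q_1^{1-s}q_0^s\Delta_lI_{l,t}
&\le\Big(\E_1\sum_l\Delta_lI_{l,t}\Big)^{1-s}\Big(\E_0\sum_l\Delta_lI_{l,t}\Big)^s\\
&\le2\,Q_1(G_k\ge t)^{1-s}\,Q_0(G_k\ge t)^s .
\end{align*}
Sum over $t$ and apply Lemma \ref{lem2}. For $k=1$ the sum is at most $2\sum_t\min(1,32r^2/t^2)^{3/4}\le Cr$. For $k=0$ it is at most
\[
2\sum_t\min\Big[1,\,3^s\exp\Big\{-\frac{s(t-1-16r)}{132\sigma^2}\Big\}\Big]\le C(r+\sigma^2/s).
\]
Multiplying by $s=1/r$ completes the proof.
\end{proof}

We now finish the proof of the theorem. Let $B_t$ be binomial with parameters $t$ and $\pi$. Applying Lemma \ref{lem1} $M$ times gives, for $M\le N$,
\[
A(0,N)\le A(0,M)\le\E A(B_M,0)+3\pi\sum_{t=0}^{M-1}\E R(B_t,M-t-1).
\]
Average over the integers $M\in(N/2,N]$, of which there are at least $N/2$. Such averaging over the number of revealed observations is familiar from the pinning lemma (Montanari, 2008). For fixed $t$, different values of $M$ give different second arguments of $R$. By Lemma \ref{lem3}, therefore,
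\begin{equation}\label{final}
A(0,N)\le\max_{N/2<M\le N}\E A(B_M,0)+6\pi C_0\sigma^2 .
\end{equation}

Run the oracle test on $K$ disjoint samples of size $n$, and reject if at least half of the runs reject. This test has size at most $2^Ke^{-rK/2}\le e^{-rK/4}$, because $r\ge4$. Its type II error is at most $e^{-K/8}$, by Hoeffding's inequality. The same bounds hold under the mixtures. H\"older's inequality on the rejection and acceptance regions gives
\[
A(Kn,0)\le(e^{-rK/4})^s+(e^{-K/8})^{1-s}\le2e^{-3K/32}.
\]
If $\pi N\ge4Kn$ and $M>N/2$, Chebyshev's inequality gives ${\rm P}(B_M<Kn)\le8/(\pi N)$. So \eqref{final} becomes
\[
A(0,N)\le2e^{-3K/32}+\frac8{\pi N}+6\pi C_0\sigma^2 .
\]
Choose $K$ large and $\pi$ small, depending only on $\varepsilon$ and $\sigma$, so that the first and third terms are at most $\varepsilon/4$. Take $C=\max\{4K/\pi,\,32/(\pi\varepsilon)\}$. If $N\ge Cn$, then $A(0,N)\le3\varepsilon/4$ for all finite priors, and Kraft's theorem applies. \qed

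\subsection{Proof of Theorem \ref{thm3}}

The construction is a quantitative form of the hardness argument of Shah and Peters (2020), using the soft covering idea of Wyner (1975).

For $m\in\{1,2,4,\dots\}$, divide $[0,1]$ into $m^3$ equal cells. Draw a list $\Omega_m$ of $4^m$ functions, each taking independent uniform signs on the cells. Let $\nu_{\Omega_m}$ be the law of $(Z_i,\omega(Z_i))_{i\le m}$, where the $Z_i$ are independent and uniform and $\omega$ is uniform on $\Omega_m$. Let $\nu$ be the law obtained by attaching independent uniform signs to the $Z_i$.

The $Z_i$ lie in distinct cells with probability at least $1-1/(2m)$. In that case the list induces $4^m$ independent uniform vectors in $\{-1,1\}^m$. By Cauchy--Schwarz, the expected total variation distance between their empirical law and the uniform law is at most $\frac12(2^m/4^m)^{1/2}$. So we can fix $\Omega_m$ such that
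\begin{equation}\label{tv}
{\rm TV}(\nu_{\Omega_m},\nu)\le\frac1{2m}+2^{-m/2}.
\end{equation}

Let $\cH=\bigcup_m\{t\omega:\omega\in\Omega_m,\ |t|\le m^{-1/\rho}\}$. At radius $\epsilon\le1$, the zero function covers all terms with $m\ge\epsilon^{-\rho}$. Each remaining term needs at most $4^m(2/\epsilon+1)$ balls. The uniform-norm entropy is therefore at most $C\epsilon^{-\rho}$, and Proposition \ref{prop}(i) gives (C2).

Least squares over an $\epsilon$-net has mean squared error at most $C(\epsilon^2+\epsilon^{-\rho}/n)$ for every law of $Z$ (Schmidt-Hieber, 2020, Lemma 4). Taking $\epsilon=n^{-1/(2+\rho)}$ gives (C1) with exponent $2/(2+\rho)=a$.

Choose $m$ with $N\le m<2N$, so that $|\theta|\le m^{-1/\rho}$. For $\omega\in\Omega_m$, let $Z$ be uniform, let $W=\omega(Z)$, and let $Y\in\{-2,2\}$ have conditional mean $\theta W$. This law belongs to $\cP_0(\cH)$, with $h=\theta\omega$. The law of $Y$ given $X$ is the same as under the alternative. Hence \eqref{tv} also bounds the total variation distance between the uniform mixture of these nulls and the alternative, for $N\le m$ observations. The bound tends to zero. \qed

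\subsection{Proofs of the corollaries}

\emph{Corollary \ref{cor1}.} The first inequality holds because the families for $\{0\}$ are contained in those for $\cH$. A test with risk at most $1/4$ for $\{0\}$ is an oracle test with both errors at most $1/4$. A majority vote over $\lceil8r\rceil$ independent runs reduces both errors to $e^{-r}$. Apply Theorem \ref{thm2} with $\varepsilon=1/4$. \qed

\medskip\noindent
\emph{Corollary \ref{cor2}.} Compute $\hat g$ from $n$ oracle observations. On $n$ further observations, reject if
\[
\sum\hat g(X_i)S_i>\Big\{8r\sum\hat g^2(X_i)\Big\}^{1/2}.
\]
By Hoeffding's inequality the size is at most $e^{-r}$. If $\|g\|^2\ge40c\,n^{-a_1}$, then $\|\hat g-g\|\le\|g\|/2$ with probability at least $0.9$. On this event, the left side has conditional mean at least $n\|g\|^2/2$ and variance at most $9n\|g\|^2$. The square of the right side has conditional mean at most $18rn\|g\|^2$. So the power is at least $3/4$ once $n\|g\|^2/r$ exceeds a large constant. Apply Theorem \ref{thm2} with $n$ a small constant multiple of $N$. \qed

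\medskip\noindent
\emph{Corollary \ref{cor3}.} Let $\psi(x)\in\mathbb R^D$ be a Lebesgue-orthonormal basis of the piecewise polynomials of degree at most $\lfloor\beta\rfloor$ on a regular grid. Put $k_{ij}=\psi(X_i)^\top\psi(X_j)$ and $U=\sum_{i\ne j}k_{ij}S_iS_j$, using $n$ oracle observations. Under the null, $U$ has conditional mean zero and variance $32\sum_{i\ne j}k_{ij}^2$ given the covariates. Rejecting when $U>(32e^r\sum_{i\ne j}k_{ij}^2)^{1/2}$ therefore has size at most $e^{-r}$ for every covariate law.

On $\cA$, the eigenvalues of $\E\{\psi(X)\psi(X)^\top\}$ lie in $[1/c,c]$, so $\E k_{12}^2\le c^2D$. Put $\kappa=\|\E\{\psi(X)g(X)\}\|^2$. Taylor approximation of $g$ gives $\kappa\ge c^{-1}(\|g\|^2-CD^{-2\beta/p})$. The variance formula for U-statistics gives
\[
\E U=n(n-1)\kappa,\qquad{\rm Var}(U)\le C(n^3\kappa+n^2D).
\]
Since $r$ is bounded, the power is at least $3/4$ when $\|g\|^2\ge C(D^{-2\beta/p}+\sqrt D/n)$. Take $D\asymp n^{2p/(4\beta+p)}$ and apply Theorem \ref{thm2}. \qed

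\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alon, N., Ben-David, S., Cesa-Bianchi, N. and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. \emph{J. ACM} 44.

Anthony, M. and Bartlett, P. L. (1999). \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press.

Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{J. R. Stat. Soc. B} 80.

Cai, L., Guo, X. and Zhong, W. (2025). Test and measure for partial mean dependence based on machine learning methods. \emph{J. Amer. Statist. Assoc.} First posted on arXiv in December 2022.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48.

Cesa-Bianchi, N. and Lugosi, G. (1999). On prediction of individual sequences. \emph{Ann. Statist.} 27.

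Dai, B., Shen, X. and Pan, W. (2024). Significance tests of feature relevance for a black-box learner. \emph{IEEE Trans. Neural Netw. Learn. Syst.} 35.

Gaillard, P. and Gerchinovitz, S. (2015). A chaining algorithm for online nonparametric regression. \emph{COLT}.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Guerre, E. and Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. \emph{Econometric Theory} 18.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49.

Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. \emph{Ann. Statist.} 49.

Kraft, C. (1955). Some conditions for consistency and uniform consistency of statistical procedures. \emph{Univ. California Publ. Statist.} 2.

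Lee, C. E. and Zhang, X. (2026). Testing conditional mean independence. arXiv:2611.16227.

Lundborg, A. R., Kim, I., Shah, R. D. and Samworth, R. J. (2024). The projected covariance measure for assumption-lean variable significance testing. \emph{Ann. Statist.} 52.

Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19.

Rakhlin, A. and Sridharan, K. (2017). On equivalence of martingale tail bounds and deterministic regret inequalities. \emph{COLT}.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48.

Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. \emph{AISTATS}.

Williamson, B. D., Gilbert, P. B., Simon, N. R. and Carone, M. (2023). A general framework for inference on algorithm-agnostic variable importance. \emph{J. Amer. Statist. Assoc.} 118.

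Wyner, A. D. (1975). The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27.

Zhang, Y., Huang, L., Yang, Y. and Shao, X. (2025). Testing conditional mean independence using generative neural networks. arXiv:2501.17345.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}.

\endgroup
\end{document}
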